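\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{LORD \& SAFFRON Tolerate One Negative Correlation per Test, but Not Two, in Independent Gaussian-Copula Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
LORD and SAFFRON test a stream of hypotheses, using earlier discoveries to pay for later tests. Fisher (2021) proved that both control the false discovery rate (FDR) under positive, local dependence. We determine how far positivity can be relaxed for Fisher's batch implementations, when one-sided p-values arrive in independent batches of fixed size that share a Gaussian copula with nonsingular correlation matrix $\Sigma$. The FDR is controlled at every level $\alpha$, for all horizons and all non-null distributions, if and only if each row of $\Sigma$ has at most one negative entry. For every other $\Sigma$, the worst-case FDR has exact order $\alpha\log(1/\alpha)$ as $\alpha\downarrow0$. We also find the supremum of the leading constant over the tuning parameters, which for LORD we extend to include within-batch weights. For LORD it is an explicit sign-constrained $R^2$, which vanishes as the negative correlations weaken. For SAFFRON it is $1$, the most that any within-batch dependence allows, however weak the correlations are. These lower bounds use non-Gaussian alternatives, but Gaussian mean shifts suffice once we add a futility stopping rule of a kind that Fisher's theorem permits. A second such rule fails under a single negative correlation, so that theorem, in its full generality, extends to no further $\Sigma$.
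\end{abstract}

\section{INTRODUCTION}

The false discovery rate (FDR; \citealp{BH}) is the expected share of true nulls among the rejected hypotheses. When hypotheses arrive over time, each significance threshold has to be set without knowledge of the tests still to come. \citet{FS} addressed this problem by giving the analyst an error budget that is spent on tests and refilled by discoveries. Two widely used descendants of their method are LORD \citep{JM,R17} and SAFFRON \citep{R18}. LORD pays for every test, whereas SAFFRON pays only for tests that return large p-values.

The first FDR guarantees for these methods assumed independence. A more realistic model has independent batches of dependent tests, as when several outcomes are measured in each of a series of experiments. \citet{Z21} showed that if each batch's thresholds are fixed before it is seen, then a modified FDR, defined as a ratio of expectations, is controlled under any within-batch dependence. \citet{Fisher} obtained control of the FDR itself, for all monotone procedures of LORD or SAFFRON type, under a conditional form of positive regression dependence (PRDS; \citealp{BY}). The batch procedure that \citet{Z20} designed for dependent tests also assumes PRDS. For one-sided Gaussian tests, PRDS forbids any negative correlation involving a null statistic. It is natural to ask how much negative correlation LORD and SAFFRON can bear, and what happens beyond that point.

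Related questions have recently been studied for the offline Benjamini--Hochberg (BH) procedure. \citet{Dob} showed that BH can fail for two-sided Gaussian tests. \citet{Lei} found that its worst-case FDR in Gaussian one-factor models has order $\alpha\sqrt{\log(1/\alpha)}$. \citet{LW} proved that there is no first-order inflation for a fixed number of one-sided tests with correlations bounded away from $\pm1$. The rate $\alpha\log(1/\alpha)$ appears in the FDR-linking theorem of \citet{Su}, in bounds under negative dependence \citep{CRW}, and in the sharp bound of \citet{FXR} for online BH at arbitrary stopping times. None of these results determines the fixed-time FDR of LORD or SAFFRON under a given correlation matrix.

Our main contribution is an exact answer for the batch implementations of \citet{Fisher}, when independent batches share a Gaussian copula with correlation matrix $\Sigma$. \emph{One negative correlation per test is harmless, however strong. Two make the worst-case ratio $\FDR/\alpha$ unbounded as $\alpha\downarrow0$, however weak.} The worst case is taken over the horizon and the non-null distributions.

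We then measure the failure, and find that the two methods differ. Both have worst-case FDR of order $\alpha\log(1/\alpha)$. Over all tunings, including within-batch weights for LORD, the leading constant has supremum $\kappa_1(\Sigma)$ for LORD and $1$ for SAFFRON. Here $\kappa_1$ is the $R^2$ of a sign-constrained regression of one statistic on its neighbors. Thus LORD's constant is continuous in the correlations, while SAFFRON's jumps from zero to the largest possible value. Finally, we show that monotone stopping rules produce these effects with ordinary Gaussian mean shifts, and that they produce the same order of inflation for positively correlated two-sided tests.

Section \ref{sec:prelim} describes the model, the procedures and the existing guarantee. Section \ref{sec:main} states our results and explains the ideas behind them. Section \ref{sec:special} treats equicorrelated and two-sided tests. Complete proofs are in the supplementary materials that follow the conclusion.

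\section{NOTATION \& PRELIMINARIES}\label{sec:prelim}

Hypotheses arrive in batches $k=1,2,\dots$ of size $b\geq2$. Position $j\in[b]=\{1,\dots,b\}$ of batch $k$ has p-value $P_{kj}$, and is rejected if $P_{kj}\leq\alpha_{kj}$. Let $N_k$ be the number of rejections in batch $k$, let $R_k=N_1+\dots+N_k$, and let $\bar R_k=1\vee R_k$. If $\mathcal H_0$ is the (nonrandom) set of null pairs $(k,j)$, the FDR after $n$ batches is
\[
\FDR(n)=\E\Big[\frac{1}{\bar R_n}\sum_{(k,j)\in\mathcal H_0,\;k\leq n}\one(P_{kj}\leq\alpha_{kj})\Big].
\]
The target level is $\alpha\in(0,1)$, and we write $L=\log(1/\alpha)$.

\subsection{Gaussian Batches}

Fix a positive definite $b\times b$ correlation matrix $\Sigma$. Let $Z_1,Z_2,\dots$ be independent $N(0,\Sigma)$ vectors, and let $\F_k=\sigma(Z_1,\dots,Z_k)$. Null p-values are $P_{kj}=\Phi(-Z_{kj})$. Non-null p-values are $P_{kj}=h_{kj}(Z_{kj})$, where $h_{kj}:\mathbb R\to(0,1]$ is any nonincreasing map. Within a batch, this is the model of \citet{LW}. We speak of a \emph{shift model} when every $h_{kj}(x)=\Phi(-\mu_{kj}-x)$ with $\mu_{kj}>0$, which gives the usual one-sided z-tests.

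For a given procedure and a given $\Sigma$, let $\FDR^*(\alpha)$ be the supremum of $\FDR(n)$ over $n$, $\mathcal H_0$ and the maps $h_{kj}$. Let $\FDR^*_{\rm shift}(\alpha)$ be the supremum over $n$, $\mathcal H_0$ and shift models only. All limits are taken as $\alpha\downarrow0$, with $b$, $\Sigma$ and the tuning parameters held fixed.

\subsection{LORD \& SAFFRON in Batches}

We study the implementations in Eqs (7) and (8) of \citet{Fisher}, with each batch planned at the end of the previous one. Both start with wealth $W_1=\alpha$ and have a spending rate $\pi\in(0,1)$. \emph{LORD} sets
\begin{equation}\label{eq:lord}
\alpha_{kj}=\pi w_jW_k,\qquad W_{k+1}=(1-\pi)W_k+\alpha(\bar R_k-\bar R_{k-1}),
\end{equation}
where the weights $w_j>0$ sum to one. Fisher takes $w_j=1/b$. By induction $W_k\leq b\alpha/\pi$, so $\alpha_{kj}\leq bw_j\alpha$. For unequal weights we assume that this bound is at most one.

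\emph{SAFFRON} has a further parameter $\lambda\in(0,1)$. With $G_k=\#\{j:P_{kj}>\lambda\}$, it sets
\begin{equation}\label{eq:saffron}
\alpha_{kj}=a_k=\min\Big\{\lambda,\frac{(1-\lambda)\pi W_k}{b}\Big\},\qquad
W_{k+1}=W_k-\frac{a_kG_k}{1-\lambda}+\alpha(\bar R_k-\bar R_{k-1}).
\end{equation}

\subsection{The Existing Guarantee, Under Nonnegative Correlation}

Both procedures satisfy the following two conditions (see Section \ref{app:conditions}).

\begin{condition}[Budget]\label{c:budget}
The thresholds $\alpha_{kj}\in[0,1]$ are functions of the p-values in earlier batches, and $\sum_{l\leq k}\sum_jc_{lj}\leq\alpha\bar R_{k-1}$ for all $k$. Here the costs are either $c_{kj}=\alpha_{kj}$ (LORD type), or $c_{kj}=\alpha_{kj}\one(P_{kj}>\lambda)/(1-\lambda)$ with $\alpha_{kj}\leq\lambda$ (SAFFRON type).
\end{condition}

\begin{condition}[Monotonicity]\label{c:mono}
Each $R_n$ is a coordinatewise nonincreasing function of the p-values.
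\end{condition}

Nonnegatively correlated Gaussian vectors are PRDS \citep{BY}, so Theorem 3 of \citet{Fisher} gives the following in our model.

\begin{thm}[Fisher]\label{t:fisher}
If $\Sigma$ has no negative entry, then Conditions \ref{c:budget} \& \ref{c:mono} imply $\FDR^*(\alpha)\leq\alpha$.
\end{thm}

\section{FDR UNDER NEGATIVE CORRELATION}\label{sec:main}

\subsection{Main Result}

Updates \eqref{eq:lord} and \eqref{eq:saffron} have a property that Theorem \ref{t:fisher} does not use. They record how many hypotheses in a batch were rejected, but not which ones.

\begin{condition}[Count Monotonicity]\label{c:count}
Suppose that two p-value sequences differ only in batch $k\leq n$, and that $N_k\geq N_k'$. For a procedure of SAFFRON type, suppose also that $G_k\leq G_k'$. Then $R_n\geq R_n'$.
\end{condition}

\begin{thm}[One negative correlation per test]\label{t:one}
If every row of $\Sigma$ has at most one negative entry, then Conditions \ref{c:budget} \& \ref{c:count} imply $\FDR^*(\alpha)\leq\alpha$. In particular, LORD and SAFFRON control the FDR.
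\end{thm}

The converse needs a measure of negative correlation. For $Z\sim N(0,\Sigma)$ and $J\subseteq[b]\setminus\{i\}$, define
\begin{equation}\label{eq:kappa}
\kappa(i,J)=1-\min_{v_j\geq0}\E\Big(Z_i+\sum_{j\in J}v_jZ_j\Big)^2.
\end{equation}
This is the $R^2$ from regressing $Z_i$ on $(Z_j)_{j\in J}$ with all coefficients constrained to be nonpositive. It lies in $[0,1)$, and is positive exactly when $\Sigma_{ij}<0$ for some $j\in J$. Let
\[
\kappa_0=\max_i\kappa\big(i,[b]\setminus\{i\}\big),\qquad
\kappa_1=\max_i\min_{j\neq i}\kappa\big(i,[b]\setminus\{i,j\}\big).
\]
Then $\kappa_0>0$ exactly when $\Sigma$ has a negative entry, and $\kappa_1>0$ exactly when some row has at least two.

\begin{thm}[Two negative correlations]\label{t:two}
Suppose that some row of $\Sigma$ has at least two negative entries, and let $i$ attain the maximum defining $\kappa_1$.
\begin{enumerate}
\item (LORD) Let $\tau$ be the least positive integer with $2b(1-\pi)^\tau\leq1$. Then
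\[
\Big(\frac{w_i}{\tau}\,\kappa_1-o(1)\Big)\alpha L\;\leq\;\FDR^*(\alpha)\;\leq\;\big(\kappa_1+o(1)\big)\alpha L .
\]
\item (SAFFRON) There is a constant $c=c(b,\pi,\lambda)>0$, which does not depend on $\Sigma$ and tends to $1$ as $\lambda\downarrow0$, such that
\[
\big(c-o(1)\big)\alpha L\;\leq\;\FDR^*(\alpha)\;\leq\;\big(1+o(1)\big)\alpha L .
\]
\end{enumerate}
\end{thm}

For either procedure and any tuning, the row condition of Theorem \ref{t:one} is therefore necessary and sufficient for FDR control at all levels. When it fails, dividing $\alpha$ by a constant does not restore control. Since $w_i/\tau\to1$ as $w_i,\pi\to1$, the upper constants $\kappa_1$ and $1$ are the best that hold across tunings.

The upper bounds are instances of a more general statement.

\begin{prop}[Upper bounds]\label{p:upper}
Assume Condition \ref{c:budget}.
\begin{enumerate}
\item $\FDR(n)\leq\alpha L+O(\alpha)$, with an implied constant depending only on $b$ and $\lambda$. This holds for independent batches with uniform null p-values and any within-batch dependence.
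\item Suppose that the procedure is of LORD type, and that $\alpha_{kj}\leq C\alpha$ for a fixed $C$. Then $\FDR^*(\alpha)\leq(\kappa_0+o(1))\alpha L$ under Condition \ref{c:mono}, and $\FDR^*(\alpha)\leq(\kappa_1+o(1))\alpha L$ under Condition \ref{c:count}.
\end{enumerate}
\end{prop}

The intuition is as follows. A null statistic that crosses its threshold pushes its negatively correlated neighbors down. With one such neighbor, the false rejection replaces any rejection that is lost, and the count $N_k$ cannot fall. (This resembles the stochastic covering property of \citealp{PP}.) With two, the count can fall, and the resulting loss of wealth can end the stream of discoveries. A false rejection made after $r$ discoveries then keeps its weight of about $1/r$ and is never diluted. Each discovery funds a chance of about $\alpha$ of this event, so a stream that normally reaches $r$ discoveries has FDR near $\alpha\log r$.

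What limits $r$ is that the neighbors can also be low when no null is rejected. If the null is tested at level $a$, this happens with probability about $a^{\kappa_1}$, so the stream survives about $a^{-\kappa_1}$ such batches. LORD makes only $O(\alpha)$ of its budget available per batch, which leads to $\alpha\log(\alpha^{-\kappa_1})$. SAFFRON saves its wealth during runs of discoveries. It can spend nearly all of its budget in just $O(L)$ batches, and then any positive exponent is enough.

\subsection{Incorporating Futility Stopping Rules}

The examples behind Theorem \ref{t:two} use step functions $h_{kj}$ matched to the procedure. Shift models suffice if the analyst stops when results are poor. We consider two rules.
\begin{itemize}
\item \emph{Rule A}: stop after the first batch with fewer than two rejections.
\item \emph{Rule B}: stop after the first batch with no rejection outside a designated position $i$.
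\end{itemize}
After a stop, the wealth and all thresholds are zero. Both rules extend testing in response to small p-values, and so belong to the class allowed in Section 3.2 of \citet{Fisher}. Both preserve Conditions \ref{c:budget} \& \ref{c:mono}. Rule A also preserves Condition \ref{c:count}, so Theorem \ref{t:one} still applies to it.

\begin{thm}[Mean shifts with futility stopping]\label{t:stop}
Let $d=1$ for Rule A and $d=0$ for Rule B. Suppose that $\kappa_d>0$, and let $i$ attain the maximum defining $\kappa_d$. For Rule B, let this $i$ be the designated position.
\begin{enumerate}
\item (LORD) $(w_i\kappa_d-o(1))\alpha L\leq\FDR^*_{\rm shift}(\alpha)\leq\FDR^*(\alpha)\leq(\kappa_d+o(1))\alpha L$. The lower bound holds with identically distributed batches.
\item (SAFFRON) For every $\pi$ and $\lambda$, both $\FDR^*_{\rm shift}(\alpha)$ and $\FDR^*(\alpha)$ equal $(1+o(1))\alpha L$.
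\end{enumerate}
\end{thm}

Rule B shows that Theorem \ref{t:fisher} fails for every $\Sigma$ with a negative entry, even up to a constant factor. Hence Condition \ref{c:count} cannot be weakened to Condition \ref{c:mono} in Theorem \ref{t:one}.

\section{TWO SPECIAL CASES}\label{sec:special}

\subsection{Equicorrelated batches}

Suppose that all off-diagonal entries of $\Sigma$ equal $-\rho$, where $0<\rho<1/(b-1)$. By symmetry and convexity, the minimizing coefficients in \eqref{eq:kappa} are equal, which gives
\[
\kappa_0=\frac{(b-1)\rho^2}{1-(b-2)\rho},\qquad \kappa_1=\frac{(b-2)\rho^2}{1-(b-3)\rho}.
\]
For $b=3$ and $\rho=0.1$, LORD's leading constant under Rule A is at most $0.01$, while SAFFRON's is exactly $1$.

\subsection{Two-sided tests}

For two-sided tests the sign of a correlation offers no protection. In the next statement only, let $P_{kj}=2\Phi(-|\mu_{kj}+Z_{kj}|)$, with $\mu_{kj}=0$ for nulls, and take the worst case over $n$ and the means.

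\begin{cor}\label{cor:two}
If every row of $\Sigma$ has at most one nonzero off-diagonal entry, then Conditions \ref{c:budget} \& \ref{c:count} imply $\FDR(n)\leq\alpha$. Otherwise, under Rule A, the worst-case FDR of LORD has exact order $\alpha L$, and that of SAFFRON lies between $(1/2-o(1))\alpha L$ and $(1+o(1))\alpha L$.
\end{cor}

The second case includes the positive block correlations simulated by \citet{Fisher}, for batch sizes of at least three. Those simulations use one-sided tests, and are covered by Theorem \ref{t:fisher}.

\section{CONCLUSION}

For one-sided tests in independent Gaussian-copula batches, the batch implementations of LORD and SAFFRON tolerate exactly one negative correlation per test. Beyond that point, LORD's logarithmic inflation is limited by the strength of the negative correlations, while SAFFRON's is not.

Our lower bounds are asymptotic, use horizons that grow polynomially in $1/\alpha$, and do not assert a violation at any particular level such as $0.05$. Two questions remain open. One is the exact constant for a fixed tuning of LORD, or of SAFFRON without stopping. The other is whether shift models can cause unbounded inflation when no stopping rule is used.

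\appendix
\section{SUPPLEMENTARY MATERIALS: PROOFS}

\subsection{The procedures satisfy the conditions}\label{app:conditions}

Before any stop, $W_k=\alpha\bar R_{k-1}-\sum_{l<k}\sum_jc_{lj}$ and $\sum_jc_{kj}\leq\pi W_k$. This gives Condition \ref{c:budget}.

The increment $\bar R_k-\bar R_{k-1}$ equals $N_k$ if $R_{k-1}\geq1$, and $(N_k-1)_+$ otherwise. Hence $W_{k+1}$ is nondecreasing in $(W_k,R_{k-1},N_k)$. For SAFFRON this uses $\pi G_k/b\leq1$, and $W_{k+1}$ is also nonincreasing in $G_k$. Thresholds are nondecreasing in wealth. Now suppose that one run enters a batch with at least the wealth and rejection total of another, has stopped only if the other has, and sees p-values that are no larger. It rejects everything the other rejects, so the same ordering holds after the batch, under either stopping rule or none. Induction gives Condition \ref{c:mono}. With Rule A or with no stopping, the hypotheses of Condition \ref{c:count} produce this ordering after batch $k$, and the same induction gives Condition \ref{c:count}.

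\subsection{Proof of Theorem \ref{t:one}}

Fix a null $(k,i)$. Condition on the other batches and on the residuals $Z_{kj}-\Sigma_{ij}Z_{ki}$, $j\in[b]$, which together are independent of $Z_{ki}$. The thresholds of batch $k$ are now fixed, and $N_k$, $G_k$ and $R_n$ are functions of $x=Z_{ki}$.

Suppose that the null is rejected at $x$ but not at $x'$, so that $x>x'$. Every $P_{kj}$ with $\Sigma_{ij}\geq0$ is no larger at $x$ than at $x'$. Moving from $x'$ to $x$ thus gains the rejection at position $i$ and loses at most one other, so $N_k(x)\geq N_k(x')$. For a procedure of SAFFRON type, if also $P_{ki}>\lambda$ at $x'$, the same count gives $G_k(x)\leq G_k(x')$.

By Condition \ref{c:count}, every value of $1/\bar R_n$ on $\{P_{ki}\leq\alpha_{ki}\}$ is at most every value on $\{P_{ki}>\alpha_{ki}\}$ (LORD type), or on $\{P_{ki}>\lambda\}$ (SAFFRON type). So the mean of $1/\bar R_n$ given rejection is at most its overall mean, or at most its mean given $P_{ki}>\lambda$, respectively. Multiplying by $\alpha_{ki}$ and removing the conditioning, we get in both cases
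\[
\E\big[\one(P_{ki}\leq\alpha_{ki})/\bar R_n\big]\leq\E\big[c_{ki}/\bar R_n\big].
\]
Summing over the nulls and using Condition \ref{c:budget} completes the proof. \qed

\subsection{Two Gaussian lemmas}

Write $z_a=\Phi^{-1}(1-a)$. As $a\downarrow0$, we have $z_a^2\sim2\log(1/a)$, and $z_{a'}-z_a\to0$ uniformly over $a'/a$ in compact subsets of $(0,\infty)$. We write $a'\asymp a$ when $a'/a$ stays in such a set.

\begin{lem}\label{l:tail}
Fix $i$ and $J\subseteq[b]\setminus\{i\}$. Let $t=z_a$ and $a\downarrow0$.
\begin{enumerate}
\item[(i)] Uniformly over $|s|\leq2\sqrt t$, $\;\Prob(Z_j\leq\Sigma_{ij}t+s\text{ for all }j\in J)=a^{\kappa(i,J)+o(1)}$.
\item[(ii)] $\Prob(|Z_j-\Sigma_{ij}t|\leq\sqrt t/2\text{ for all }j\mid Z_i\geq t)\to1$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\kappa=\kappa(i,J)$, and let $v$ be the minimizer in \eqref{eq:kappa}, extended by zero outside $J$. The optimality conditions say that $(\Sigma v)_j\geq-\Sigma_{ij}$ for $j\in J$, with equality when $v_j>0$. Hence $v^\top\Sigma v=-\sum_jv_j\Sigma_{ij}=\kappa$.

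The event in (i) implies $v^\top Z\leq-\kappa t+o(t)$, where $v^\top Z\sim N(0,\kappa)$. Its probability is therefore at most $\exp\{-\kappa t^2/2+o(t^2)\}$, a bound that is trivial when $\kappa=0$. The event also contains the unit cube whose upper corner has coordinates $-t(\Sigma v)_j+s$. On this cube the density of $Z$ is $\exp\{-\kappa t^2/2+o(t^2)\}$. This proves (i).

Given $Z_i\geq t$, the overshoot $Z_i-t$ tends to zero in probability, while the law of the residuals $Z_j-\Sigma_{ij}Z_i$ does not depend on $t$. This proves (ii).
\end{proof}

The next lemma says that a monotone function can respond strongly to a false rejection only if it has appreciable variance.

\begin{lem}\label{l:var}
Fix $\varepsilon>0$. For all sufficiently small $a$, all $i$, and all coordinatewise nonincreasing $g:\mathbb R^b\to[0,1]$,
\[
\E[g(Z)\mid Z_i\geq z_a]-\E g(Z)\leq\varepsilon+a^{-\kappa_0-\varepsilon}\Var g(Z).
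\]
We may replace $\kappa_0$ by $\kappa_1$ if $g(x)$ is a nonincreasing function of $N(x)=\sum_j\chi_j(x_j)$, where the $\chi_j$ are nondecreasing indicator functions and $\chi_i(x_i)=\one(x_i\geq z_a)$.
\end{lem}

\begin{proof}
Let $t=z_a$. Define $y$ by $y_i=t$ and $y_j=\Sigma_{ij}t-\sqrt t$ for $j\neq i$. By Lemma \ref{l:tail}(ii), $\E[g(Z)\mid Z_i\geq t]\leq g(y)+\varepsilon/2$ for small $a$.

For the first claim take $d=0$ and $J=[b]\setminus\{i\}$. For the second take $d=1$ and $J=[b]\setminus\{i,j^*\}$, where $j^*\ne i$ is chosen to minimize $\kappa(i,J)$. In both cases $\kappa(i,J)\leq\kappa_d<1$. Let
\[
D=\{Z_i<t,\text{ and }Z_j\leq y_j\text{ for all }j\in J\}.
\]
On $D$ we have $g(Z)\geq g(y)$. In the first case this is because $Z\leq y$. In the second it is because $N(Z)\leq N(y)$: position $i$ contributes one less, and position $j^*$ at most one more.

By Lemma \ref{l:tail}(i), $\Prob(D)\geq a^{\kappa(i,J)+o(1)}-a\geq a^{\kappa_d+\varepsilon}/(2\varepsilon)$ for small $a$. Let $\Delta=(g(y)-\E g(Z))_+$. Then $\Var g(Z)\geq\Delta^2\Prob(D)$, so
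\[
\Delta\leq\frac\varepsilon2+\frac{\Delta^2}{2\varepsilon}\leq\frac\varepsilon2+a^{-\kappa_d-\varepsilon}\Var g(Z).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{p:upper}}

Let $D_k=\sum_{j:(k,j)\in\mathcal H_0}\{\one(P_{kj}\leq\alpha_{kj})-c_{kj}\}$. These are martingale differences with respect to the batch filtration. Condition \ref{c:budget} and the identity $1/\bar R_n=\sum_{r\geq1}\one(R_n\leq r)/\{r(r+1)\}$ give
\begin{equation}\label{eq:layers}
\FDR(n)\leq\alpha+\sum_{r\geq1}\frac{\Gamma_r}{r(r+1)},\qquad
\Gamma_r=\E\Big[\one(R_n\leq r)\sum_{k\leq n}e_kD_k\Big],
\end{equation}
where $e_k=\one(R_{k-1}\leq r)$. Inserting $e_k$ changes nothing, since it equals one on $\{R_n\leq r\}$. Applying Condition \ref{c:budget} at the last $k\le n$ with $e_k=1$ yields
\begin{equation}\label{eq:spent}
\E\sum_{(k,j)\in\mathcal H_0,\;k\leq n}e_k\alpha_{kj}=\E\sum_{(k,j)\in\mathcal H_0,\;k\leq n}e_kc_{kj}\leq\alpha r.
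\end{equation}

\emph{Part 1.} Dropping first the costs and then the indicator of $\{R_n\le r\}$ from $\Gamma_r$ shows that $\Gamma_r\leq\alpha r$. Each summand of $D_k$ has conditional second moment at most $\alpha_{kj}/(1-\lambda)$, where we read $\lambda=0$ for LORD type. Orthogonality of martingale differences, the Cauchy--Schwarz inequality and \eqref{eq:spent} therefore give $\Gamma_r\leq\{b\alpha r/(1-\lambda)\}^{1/2}$. By the first bound, the terms of \eqref{eq:layers} with $r\leq1/\alpha$ total at most $\alpha L+O(\alpha)$. By the second, the remaining terms total $O(\alpha)$.

\emph{Part 2.} Let $\kappa$ be $\kappa_0$ or $\kappa_1$ as appropriate, and fix $0<\varepsilon<1-\kappa$. Define
\[
g_k(x)=\Prob(R_n\leq r\mid\F_{k-1},Z_k=x)
\]
by integrating over the later, independent batches. For each fixed past and each null $(k,i)$ with $\alpha_{ki}>0$, Condition \ref{c:mono} or \ref{c:count} shows that $g_k$ meets the corresponding hypothesis of Lemma \ref{l:var} with $a=\alpha_{ki}\leq C\alpha$. Write $\sigma_k^2=\Var(g_k(Z_k)\mid\F_{k-1})$. For small $\alpha$, the lemma gives
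\[
\E[\one(R_n\leq r)D_k\mid\F_{k-1}]\leq\sum_{i:(k,i)\in\mathcal H_0}\big\{\varepsilon\alpha_{ki}+(C\alpha)^{1-\kappa-\varepsilon}\sigma_k^2\big\}.
\]
The variables $g_k(Z_k)$ form the Doob martingale of an indicator, so $\sum_k\E\sigma_k^2\leq1/4$. Together with \eqref{eq:spent}, this gives
\[
\Gamma_r\leq\varepsilon\alpha r+b(C\alpha)^{1-\kappa-\varepsilon}/4.
\]
Let $r_0=\alpha^{-\kappa-\varepsilon}$. In \eqref{eq:layers}, the terms with $r\leq r_0$ total at most $(\kappa+\varepsilon)\alpha L+O(\alpha)$, since $\Gamma_r\leq\alpha r$. By the last display, those with $r_0<r\leq1/\alpha$ total at most $\varepsilon\alpha L+O(\alpha)$. The rest total $O(\alpha)$, as before. These bounds are uniform in $n$, $\mathcal H_0$ and the maps $h_{kj}$, and $\varepsilon$ was arbitrary. \qed

\medskip
This proves all upper bounds in Theorems \ref{t:two} and \ref{t:stop}. The lower bounds use two kinds of batch. A \emph{filler} contains only non-nulls. A \emph{trap} has a single null, at position $i$. In each construction we exhibit disjoint events, one per trap, on which that trap's null is rejected and no later batch has a rejection.

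\subsection{Lower bounds for LORD}

Let $t=z_\alpha$, $W^\circ=b\alpha/\pi$ and $u_k=1/(\bar R_{k-1}+1)$. On a run that has not stopped, $\pi W_k=W_k-W_{k+1}+\alpha(\bar R_k-\bar R_{k-1})$. Since $u_k$ is nonincreasing and $0\leq W_k\leq W^\circ$, summation by parts and the inequality $x\geq\log(1+x)$ give
\begin{equation}\label{eq:harmonic}
\sum_{k\leq n}\pi W_ku_k\geq\alpha\log\frac{\bar R_n+1}{2}-W^\circ.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:stop}, part 1]
Fix $0<\varepsilon<\kappa_d$. Take $n=\lfloor\alpha^{-\kappa_d+\varepsilon}\rfloor$ traps, each with means
\begin{equation}\label{eq:means}
\mu_j=(1-\Sigma_{ij})t-\sqrt t,\qquad j\neq i.
\end{equation}
These are positive for small $\alpha$. Let $\A_k\in\F_{k-1}$ be the event that no batch before $k$ triggers a stop. On $\A_k$ every earlier batch had a rejection, so $(1-\pi)\alpha\leq W_k\leq W^\circ$ and $\alpha_{kj}\asymp\alpha$. Thus position $j\neq i$ is rejected exactly when $Z_{kj}$ reaches a cutoff equal to $\Sigma_{ij}t+\sqrt t+o(1)$, uniformly in $k$ and the past.

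Rule B stops only if all $b-1$ non-nulls miss their cutoffs. Rule A stops only if all but at most one do. By Lemma \ref{l:tail}(i), with a union bound over the exceptional position for Rule A, the conditional probability of a stop is at most $\alpha^{\kappa_d+o(1)}$ per batch. Hence $\Prob(\A_{n+1})\to1$.

On $\A_k$, Lemma \ref{l:tail}(ii) shows that the null is the only rejection in batch $k$ with conditional probability $(1-o(1))\alpha_{ki}$. Testing then stops, and the false discovery proportion is at least $u_k$. These events are disjoint, so
\begin{equation}\label{eq:lordlower}
\FDR(n)\geq(1-o(1))\,w_i\,\E\Big[\one(\A_{n+1})\sum_{\text{traps }k}\pi W_ku_k\Big].
\end{equation}
On $\A_{n+1}$ we have $R_n\geq n$. By \eqref{eq:harmonic}, $\FDR(n)\geq\{w_i(\kappa_d-\varepsilon)-o(1)\}\alpha L$. Let $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:two}, part 1]
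We choose non-null p-values that make LORD imitate Rule A. Put
\[
W^\dagger=(1-\pi)W^\circ+\tfrac32\alpha=W^\circ-(b-\tfrac32)\alpha,\qquad p_j=\pi w_jW^\dagger.
\]
A p-value $p_j$ at position $j$ is rejected exactly when $W_k\geq W^\dagger$.

Begin with fillers whose p-values all equal $\alpha^2$. For small $\alpha$ these are all rejected. After the first batch, each fully rejected batch multiplies $W^\circ-W_k$ by $1-\pi$. So a number of these fillers that does not depend on $\alpha$ brings the wealth to at least $W^\dagger$. Now fix $0<\varepsilon<\kappa_1$ and append $m=\lfloor\alpha^{-\kappa_1+\varepsilon}\rfloor$ cycles. Each consists of $\tau-1$ fillers with p-values $p_j$, followed by a trap in which, for $j\neq i$,
\[
P_{kj}=\begin{cases}p_j&\text{if }Z_{kj}>\Sigma_{ij}t+\sqrt t,\\ 1&\text{otherwise.}\end{cases}
\]

If a cycle starts with wealth at least $W^\dagger$, its fillers are fully rejected and the wealth does not decrease during them. At its trap $k$ we then have $0\leq W^\circ-W_k\leq b\alpha(1-\pi)^{\tau-1}$. By the choice of $\tau$,
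\[
(1-\pi)W^\circ+\alpha(N_k-\tfrac12)\leq W_{k+1}\leq(1-\pi)W^\circ+\alpha N_k.
\]
Therefore $W_{k+1}\geq W^\dagger$ if and only if $N_k\geq2$.

Let $\A_k$ now be the event that every trap before $k$ had at least two rejections. As in the previous proof, $\Prob(\A_{n+1})\to1$, and on $\A_k$ the null is the only rejection in trap $k$ with conditional probability $(1-o(1))\alpha_{ki}$. In that case $W_{k+1}<W^\dagger$. Until another rejection occurs, the wealth decays geometrically, so the next rejection can only be of a null. The thresholds along this decaying path sum to at most $W^\circ$. With conditional probability $1-O(\alpha)$, then, nothing more is rejected. Hence \eqref{eq:lordlower} holds again.

It remains to compare the sum over traps with the sum over all batches. On $\A_{n+1}$, a filler $l$ in the cycle ending at trap $k$ satisfies $W_lu_l\leq W_ku_k+W^\circ(u_l-u_k)$. The last terms total at most $\tau W^\circ$ over all cycles, and the initial fillers contribute $O(\alpha)$ to \eqref{eq:harmonic}. Since $R_n\geq m$, we obtain
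\[
\sum_{\text{traps }k}\pi W_ku_k\geq\frac{\alpha}{\tau}\log m-O(\alpha).
\]
Substitute this into \eqref{eq:lordlower} and let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Lower bounds for SAFFRON}

Both constructions use the same schedule. Fix $\eta\in(0,1)$ and an integer $T\geq1$, and put $\theta=1-\pi/b$ and $\beta=(1-\lambda)\pi/b$. Cycle $\ell=1,\dots,K$ consists of $m_\ell=\lceil L^2(1+\eta)^\ell\rceil$ fillers followed by $T$ traps. Here $K$ is the largest index with $m_K\leq\alpha^{\eta-1}$, so $K\sim(1-\eta)L/\log(1+\eta)$ and there are $O(L)$ traps. We say that a trap has \emph{index} $(\ell,s)$ if it lies in cycle $\ell$ and follows $s$ other traps of that cycle.

Let $n_\ell$ be the number of batches in the first $\ell$ cycles, and let $n=n_K$. Summing the geometric series gives, uniformly in $\ell$,
\begin{equation}\label{eq:sizes}
n_{\ell-1}\leq(1+o(1))\frac{m_\ell}{\eta},\qquad\text{and hence}\qquad
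\sum_{\ell\leq K}\frac{m_\ell}{n_\ell}\geq\Big(\frac{1-\eta}{1+\eta}-o(1)\Big)L,
\end{equation}
where the second bound uses $\log(1+\eta)\leq\eta$. Throughout cycle $\ell$ we have $W_k\leq\alpha bn_\ell=O(\alpha m_\ell)=O(\alpha^\eta)$. For small $\alpha$ the cap in \eqref{eq:saffron} is thus inactive, and before any stop
\begin{equation}\label{eq:linear}
a_k=\beta W_k,\qquad W_{k+1}=(1-\pi G_k/b)W_k+\alpha(\bar R_k-\bar R_{k-1}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:stop}, part 2]
Give the fillers means so large that, with probability $1-o(1)$, all of their p-values are at most $\alpha^2$. In the traps of cycle $\ell$, use the means \eqref{eq:means} with $t=z_{\alpha m_\ell}$. Let $\A_k$ be the event that, among the batches before $k$, none triggers a stop, all filler p-values are at most $\alpha^2$, and all non-null p-values are at most $\lambda$.

On $\A_k$, induction with \eqref{eq:linear} shows that the wealth stays at least $\alpha$ and that all earlier fillers are fully rejected. At a trap $k$ of index $(\ell,s)$, it also shows that
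\begin{equation}\label{eq:binomial}
W_k\geq\alpha bm_\ell\,\theta^{B},
\end{equation}
where $B\sim\mathrm{Bin}(s,1-\lambda)$ counts the earlier nulls of the cycle whose p-values exceed $\lambda$. In particular, $a_k\asymp\alpha m_\ell\leq\alpha^\eta$. As for LORD, the conditional probability of a stop at this trap is at most $(\alpha m_\ell)^{\kappa_d+o(1)}\leq\alpha^{\eta\kappa_d/2}$. The means are at least a constant times $\sqrt L$, so the probability that one of the trap's non-null p-values exceeds $\lambda$ is also at most a fixed positive power of $\alpha$. There are only $O(L)$ traps, so $\Prob(\A_{n+1})\to1$.

On $\A_k$, Lemma \ref{l:tail}(ii) shows that the null is the only rejection in trap $k$ with conditional probability $(1-o(1))a_k$. Testing then stops with false discovery proportion at least $1/(bn_\ell)$. Since $\theta^B\le1$ and $\E\theta^B=(1-\beta)^s$, Eqs \eqref{eq:sizes} and \eqref{eq:binomial} give
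\[
\FDR(n)\geq(1-o(1))\,\alpha\sum_{\ell\leq K}\frac{m_\ell}{n_\ell}\sum_{s=0}^{T-1}\beta(1-\beta)^s
\geq\Big[\frac{1-\eta}{1+\eta}\big\{1-(1-\beta)^T\big\}-o(1)\Big]\alpha L.
\]
Let $T\to\infty$ and $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:two}, part 2]
Let $T$ be the least integer with $\theta^T\leq\eta\pi/b$. Choose a set $J$ of two positions, and $\rho>0$, with $\Sigma_{ij}\leq-\rho$ for $j\in J$. Let $t=z_{\alpha^\eta}$.

\emph{The model.} Define a deterministic reference wealth $W_k^\dagger$ by running \eqref{eq:linear} with $(N_k,G_k)=(b,0)$ in fillers and $(N_k,G_k)=(b-1,1)$ in traps. Set every non-null p-value in batch $k$ to $\beta W_k^\dagger$, which is below $\lambda$, with one exception. In a trap, position $j\in J$ has p-value $1$ if $Z_{kj}\leq-\rho t/2$. We then say that this position is \emph{lost}.

At a trap of index $(\ell,s)$ we have
\begin{equation}\label{eq:ref}
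W_k^\dagger\geq\theta^s\alpha bm_\ell.
\end{equation}
Moreover, the reference wealth never again falls below its value $X_\ell$ at the end of cycle $\ell$. To see this, note that $X_\ell=f(X_{\ell-1}+\alpha bm_\ell)$, where $X_0=0$ and $f$ is the $T$-fold iterate of $x\mapsto\theta x+(b-1)\alpha$. Since $m_\ell$ is nondecreasing, so is $X_\ell$. Within a cycle, $W_k^\dagger$ increases during the fillers and is monotone during the traps, so its minimum is at an endpoint.

Let $\A_k$ be the event that no position is lost before batch $k$. Each loss has probability at most $e^{-\rho^2t^2/8}=\alpha^{\eta\rho^2/4+o(1)}$, so $\Prob(\A_{n+1})\to1$. On $\A_k$, induction shows that all earlier non-nulls are rejected and that $W_k\geq W_k^\dagger$.

\emph{A false rejection pushes the wealth below the reference.} Fix a trap $k$ of index $(\ell,s)$. Let $Q_k$ be the event that all nulls before $k$ in cycles $\ell-1$ and $\ell$ have p-values above $\lambda$. Then $\Prob(\A_k\cap Q_k)\geq(1-\lambda)^{T+s}-o(1)$. On $\A_k\cap Q_k$, each of those earlier traps multiplies $W-W^\dagger$ by $\theta$, and fillers leave it unchanged. If $\ell=1$, this difference is zero. Otherwise it is at most $\alpha bn_{\ell-1}$ before the traps of cycle $\ell-1$. By \eqref{eq:sizes}, \eqref{eq:ref} and the choice of $T$,
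\[
W_k\leq W_k^\dagger+\theta^{T+s}\alpha bn_{\ell-1}\leq\big(1+\pi/b+o(1)\big)W_k^\dagger.
\]
Since $a_k=O(\alpha^\eta)$, we have $z_{a_k}\geq t-o(1)$. By Lemma \ref{l:tail}(ii), with conditional probability $(1-o(1))a_k$ the null is rejected and both positions in $J$ are lost. Then $G_k=2$. As $\alpha=o(W_k^\dagger)$ by \eqref{eq:ref}, it follows that
\[
W_{k+1}\leq\Big\{\Big(1-\frac{2\pi}b\Big)\Big(1+\frac\pi b\Big)+o(1)\Big\}W_k^\dagger
=\Big\{\theta-\frac{2\pi^2}{b^2}+o(1)\Big\}W_k^\dagger<W_{k+1}^\dagger.
\]

\emph{No further rejections.} Suppose also that the remaining nulls of cycle $\ell$ have p-values above $\lambda$, and that all nulls of later cycles have p-values above $\alpha bn=O(\alpha^\eta)$, which bounds every threshold. This has conditional probability $(1-o(1))(1-\lambda)^{T-s-1}$, and it ensures that no later null is rejected. No non-null is rejected while $W<W^\dagger$, and this inequality persists. Indeed, each remaining trap of cycle $\ell$ multiplies $W$ by at most $\theta$ and $W^\dagger$ by at least $\theta$. After that cycle, $W<X_\ell\leq W^\dagger$. The final false discovery proportion is therefore at least $1/(bn_\ell)$.

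\emph{Summation.} The events just described are disjoint, because each identifies $k$ as the first batch with a loss. Using $a_k\geq\beta W_k^\dagger$, Eqs \eqref{eq:sizes} and \eqref{eq:ref}, and $\theta^T\leq\eta$, we obtain
\[
\FDR(n)\geq(1-o(1))(1-\lambda)^{2T}\alpha\sum_{\ell\leq K}\frac{m_\ell}{n_\ell}\sum_{s=0}^{T-1}\beta\theta^s
\geq\Big\{(1-\lambda)^{2T+1}\frac{(1-\eta)^2}{1+\eta}-o(1)\Big\}\alpha L.
\]
Let $c$ be the supremum over $\eta\in(0,1)$ of $(1-\lambda)^{2T+1}(1-\eta)^2/(1+\eta)$. Since $T$ depends only on $(\eta,b,\pi)$, this constant is positive, does not depend on $\Sigma$, and tends to $1$ as $\lambda\downarrow0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:two}}

In the first case, condition as in the proof of Theorem \ref{t:one}. At most one p-value other than $P_{ki}$ varies with $Z_{ki}$, so the comparisons of $N_k$ and $G_k$ hold as before, and the rest of that proof is unchanged.

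In the second case, the upper bounds follow from part 1 of Proposition \ref{p:upper}. Changing the sign of a statistic does not change its two-sided p-value, so we may assume that some row of $\Sigma$ has two negative entries. Use the constructions of Theorem \ref{t:stop} for Rule A.

A two-sided p-value exceeds $a$ only if the one-sided p-value exceeds $a/2$, and $z_{a/2}=z_a+o(1)$ as $a\downarrow0$. The proofs that $\Prob(\A_{n+1})\to1$ therefore still apply. On $\A_k$, the event $Z_{ki}\geq z_{\alpha_{ki}/2}$ has conditional probability $\alpha_{ki}/2$. Given this event, Lemma \ref{l:tail}(ii) shows that with probability $1-o(1)$ every non-null statistic $\mu_j+Z_{kj}$ is within $\sqrt t/2+o(1)$ of $t-\sqrt t$. Such a statistic is rejected in neither tail. The lower bounds of Theorem \ref{t:stop} thus hold with an extra factor of $1/2$. \qed

\begin{thebibliography}{99}
\bibitem[Benjamini and Hochberg(1995)]{BH} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B}, 57:289--300.
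\bibitem[Benjamini and Yekutieli(2001)]{BY} Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.}, 29:1165--1188.
\bibitem[Chi et~al.(2025)]{CRW} Chi, Z., Ramdas, A., and Wang, R. (2025). Multiple testing under negative dependence. \emph{Bernoulli}, 31.
\bibitem[Dobriban(2026)]{Dob} Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.
\bibitem[Fischer et~al.(2024)]{FXR} Fischer, L., Xu, Z., and Ramdas, A. (2024). An online generalization of the (e-)Benjamini-Hochberg procedure. arXiv:2407.20683.
\bibitem[Fisher(2021)]{Fisher} Fisher, A. (2021). Online false discovery rate control for LORD \& SAFFRON under positive, local dependence. arXiv:2110.08161, version of February 2022.
\bibitem[Foster and Stine(2008)]{FS} Foster, D. P. and Stine, R. A. (2008). $\alpha$-investing: a procedure for sequential control of expected false discoveries. \emph{J. R. Stat. Soc. B}, 70:429--444.
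\bibitem[Javanmard and Montanari(2018)]{JM} Javanmard, A. and Montanari, A. (2018). Online rules for control of false discovery rate and false discovery exceedance. \emph{Ann. Statist.}, 46:526--554.
\bibitem[Lei(2026)]{Lei} Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini-Hochberg procedure's FDR? arXiv:2607.14812.
\bibitem[Lyu and Wang(2026)]{LW} Lyu, C. and Wang, R. (2026). On the false discovery rate of one-sided p-values under Gaussian dependence. arXiv:2611.19589.
\bibitem[Pemantle and Peres(2014)]{PP} Pemantle, R. and Peres, Y. (2014). Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. \emph{Combin. Probab. Comput.}, 23:140--160.
\bibitem[Ramdas et~al.(2017)]{R17} Ramdas, A., Yang, F., Wainwright, M. J., and Jordan, M. I. (2017). Online control of the false discovery rate with decaying memory. \emph{NeurIPS}.
\bibitem[Ramdas et~al.(2018)]{R18} Ramdas, A., Zrnic, T., Wainwright, M. J., and Jordan, M. I. (2018). SAFFRON: an adaptive algorithm for online control of the false discovery rate. \emph{ICML}.
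\bibitem[Su(2018)]{Su} Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.
\bibitem[Zrnic et~al.(2020)]{Z20} Zrnic, T., Jiang, D. L., Ramdas, A., and Jordan, M. I. (2020). The power of batching in multiple hypothesis testing. \emph{AISTATS}.
\bibitem[Zrnic et~al.(2021)]{Z21} Zrnic, T., Ramdas, A., and Jordan, M. I. (2021). Asynchronous online testing of multiple hypotheses. \emph{J. Mach. Learn. Res.}, 22.
\end{thebibliography}
\end{document}
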